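# Direction of the error of approximate cross validation in sparse linear regression with nonconvex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which direction the single-fit cross-validation (CV) formula of Obuchi and Sakata errs at a local minimum of least squares with the SCAD penalty. The design and the noise are Gaussian, and the smallest eigenvalue of the design covariance exceeds the concavity of the penalty. Three results are obtained. We first treat a macroscopic form of the formula, in which the leverages are replaced by one number computed from the solution and the covariance. With high probability, simultaneously at all stationary points with fewer non-zero coefficients than samples, this form is a lower bound on the generalisation error, up to an explicit finite-size correction. Moreover, at each such point it is either accurate or too small by at least a computable factor. Replica symmetry is not assumed. Second, for i.i.d. designs and away from the existence limit of the replica symmetric solution, asymptotic accuracy forces the replica symmetric equations and the de Almeida–Thouless condition. Where these cannot be met, the underestimation is strict. Third, the conclusions transfer to the original formula for solutions that are computed from the cost function and whose Hessian and mean leverage satisfy two explicit conditions. We also give a sufficient test for accuracy along an annealing path.

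## 1. Introduction

Nonconvex penalties such as the smoothly clipped absolute deviation (SCAD) [1] and the minimax concave penalty (MCP) [2] reduce the bias of LASSO, but they create local minima. To tune them, one must estimate the generalisation error of whichever minimum the algorithm returns.

For convex penalties, a single fit is enough. One Newton step approximates the leave-one-out estimator [3, 4], and the training error corrected by the degrees of freedom is consistent under suitable conditions [5]. For Gaussian designs, the theory now covers general strongly convex penalties [6].

Obuchi and Sakata [7] extended the single-fit formula to SCAD. In their experiments it was accurate in the replica symmetric (RS) phase and unreliable beyond the de Almeida–Thouless (AT) line, and they proposed to discard the latter region. Later rigorous work on nonconvex problems includes the characterisation of global minima under the AT condition and further assumptions [8]. It also covers local minima of smooth losses when the sample ratio is large enough [9], and error estimates for the iterates of particular algorithms [10]. These results do not say what the formula measures at an arbitrary local minimum.

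Here we ask whether the error of the formula has a definite sign. For Gaussian data, the answer is as follows.

1. The macroscopic form of the formula does not overestimate the generalisation error, apart from a finite-size correction. This holds at all stationary points with fewer active variables than samples. Each such point is either accurately assessed or underestimated by at least a computable factor (Theorem 1).
2. For i.i.d. designs, and away from the RS existence limit, the underestimation is strict whenever the RS equations have no AT-stable solution (Theorem 2).
3. The original formula agrees with its macroscopic form at regular solutions computed from the cost function (Theorem 3). Regularity does not require a spectral gap of the Hessian.

Two lines of earlier work are close to ours. The Jacobian of a discontinuous estimator misses the contribution of its jumps to the degrees of freedom [11, 12] and to the Onsager term [13]. This suggests the sign, but it concerns a given estimator rather than all stationary points. Our method is the Kac–Rice formula, which was used for spin glasses in [14] and developed for empirical risks in [15, 16, 9]. The local trivialisation theorem of Montanari and Saeed [9] is the closest result, and our function $F$ below is the counterpart of their variational formula for the Hessian determinant. The new point is that a suitably weighted count is polynomially bounded whether or not the landscape is trivial.

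Section 2 fixes the model. Section 3 treats the macroscopic form, and section 4 treats the original formula and the annealing test. Section 5 discusses the limitations and MCP.

## 2. Problem settings

Let $y=Ax^0+\Delta\in\mathbb R^M$ with $M\ge2$. The rows of $A\in\mathbb R^{M\times N}$ are independent $\mathcal N(0,\Sigma/M)$ vectors with $\Sigma\succ0$. The noise $\Delta\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$. The signal $x^0$ is any deterministic vector. For $x\in\mathbb R^N$, put

$$
r=y-Ax,\qquad s^2=\frac{\|r\|^2}{M},\qquad \tau^2=\sigma^2+\frac{\|\Sigma^{1/2}(x-x^0)\|^2}{M},\qquad b=\frac s\tau .
$$

The training error is $\epsilon_y=s^2/2$ and the generalisation error is $\epsilon_{\rm g}=\tau^2/2$. We write $\tau_0$ for the value of $\tau$ at $x=0$.

### 2.1. SCAD penalty and its stationary points

The cost is $\frac12\|y-Ax\|^2+\sum_iJ(x_i)$. The penalty $J$ is even and continuous. With $\lambda>0$, $a>1$ and $\kappa=1/(a-1)$, its derivative is

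$$
J'(t)=\min\{\lambda,\ \kappa(a\lambda-t)_+\}\qquad(t>0).
$$

Throughout, we fix $\gamma\in(0,1)$ and assume

$$
\kappa\le\gamma\,\lambda_{\min}(\Sigma).\tag{1}
$$

For $\Sigma=I$ we take $\gamma=\kappa$, so the assumption is the usual $a>2$.

Let $\Gamma$ be the set of pairs $(x,v)$ such that $v_i=J'(x_i)$ if $x_i\ne0$, and $|v_i|\le\lambda$ if $x_i=0$. A point $x$ is *stationary* if $(x,A^\top r)\in\Gamma$. Every local minimum is stationary. Pairs in $\Gamma$ satisfy

$$
x\cdot v\ge0,\qquad (x-x')\cdot(v-v')\ge-\kappa\|x-x'\|^2 .\tag{2}
$$

Let $S=\{i:x_i\neq0\}$, $k=|S|$ and $T=\{i:\lambda<|x_i|\le a\lambda\}$. Let $P$ be the coordinate projection of $\mathbb R^S$ onto $T$. The Hessian on the active set is $H=A_S^\top A_S-\kappa P$, and the formula of [7] is

$$
\epsilon_{\rm CV}=\frac1{2M}\sum_{\mu=1}^M\frac{r_\mu^2}{(1-h_\mu)^2},\qquad h_\mu=(A_SH^{-1}A_S^\top)_{\mu\mu}.\tag{3}
$$

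We also use the whitened matrices

$$
Z_S=A_S\Sigma_{SS}^{-1/2},\qquad D=\kappa\,\Sigma_{SS}^{-1/2}P\,\Sigma_{SS}^{-1/2},\qquad K=\Sigma_{SS}^{-1/2}H\,\Sigma_{SS}^{-1/2}=Z_S^\top Z_S-D .
$$

By (1), the eigenvalues $d_1\ge\dots\ge d_k$ of $D$ lie in $[0,\gamma]$.

## 3. Macroscopic analysis

### 3.1. Outline of the argument

If all $h_\mu$ were equal to $1-Q$, formula (3) would be exact precisely when $b=Q$. We therefore count stationary points according to their value of $b$. In the Kac–Rice formula, the Hessian determinant contributes at most $e^{F(Q_+)}$, where the function $F$ and the number $Q_+$ are defined below. After a change of variables, the density contributes $e^{-F(b)}$, with the same $F$, times a Gaussian density. Hence $F(b)$ cannot be much larger than $F(Q_+)$, and the shape of $F$ gives the result.

### 3.2. Order parameters and the main theorem

For a point with $k<M$, define

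$$
F(t)=\sum_{j=1}^k\log(t-d_j)+M(t-1-\log t),\qquad \theta_j(t)=\frac t{t-d_j}.
$$

Then

$$
tF'(t)=M(t-1)+\sum_j\theta_j(t),\qquad t^2F''(t)=M-\sum_j\theta_j(t)^2 .\tag{4}
$$

The relation $F'=0$ is the finite-size version of the equation of state for $\tilde Q$ in [7], and $F''\ge0$ is that of the AT condition. We set

$$
Q_+=\inf\{t>\gamma:\ F'(t)\ge0,\ F''(t)\ge0\},\qquad Q_-=\inf\{t>\gamma:\ F'(t)<0\},\tag{5}
$$

with $Q_-=Q_+$ if the second set is empty. Both numbers are computed from $S$, $T$ and $\Sigma$. We call $\epsilon_y/Q_+^2$ the *macroscopic form* of (3).

Fix any number $R\ge\tau_0/(\gamma\sigma)$, and put $\ell=\log(10^6M^4N^3R^{10})$.

**Theorem 1.** *Assume (1), and let $\omega>0$. With probability at least $1-e^{-\omega}-2e^{-M/2}$, every stationary point with $k<M$ satisfies at least one of*

$$
\text{(A)}\quad (b-Q_+)^2\max\{|b-Q_+|,\ Q_+-Q_-\}\le \frac{6(\ell+\omega)}M\max\{b,Q_+\}^2,
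$$

$$
\text{(B)}\quad b\le Q_-,\quad\text{that is,}\quad \frac{\epsilon_y}{Q_+^2}\le\Big(\frac{Q_-}{Q_+}\Big)^2\epsilon_{\rm g}.
$$

*Put $\delta=\{6(\ell+\omega)/(\gamma M)\}^{1/3}$. Alternative (A) implies $|b-Q_+|\le\delta\max\{b,Q_+\}$. If $\delta<1$, then in both cases*

$$
\epsilon_{\rm g}\ge(1-\delta)^2\,\frac{\epsilon_y}{Q_+^2}.\tag{6}
$$

The dimension and the signal-to-noise ratio enter only through logarithms. If $Q_+-Q_-$ is bounded below, the error in (A) is of order $\sqrt{(\ell+\omega)/M}$.

For $\Sigma=I$ the quantities are explicit. Put $\rho_1=|S\setminus T|/M$ and $\rho_2=|T|/M$. Then

$$
\frac{t(t-\kappa)F'(t)}M=t^2-(1+\kappa-\rho_1-\rho_2)\,t+\kappa(1-\rho_1).
$$

If $\sqrt{1-\rho_1}>\sqrt\kappa+\sqrt{\rho_2}$, then $Q_-<Q_+$ are the two roots of this quadratic. For instance, $a=5$, $\rho_1=0.3$ and $\rho_2=0.05$ give $Q_+\approx0.616$ and $Q_-\approx0.284$. At such a point, the estimate is either asymptotically correct or too small by a factor greater than $4.6$.

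We start the proof with the shape of $F$.

**Lemma 1.** *The first set in (5) is a half-line, $\gamma\le Q_-\le Q_+\le2M$, and $Q_+>d_j$ for all $j$. At $t=Q_+$,*

$$
F'(t)\ge0,\qquad\sum_j\theta_j(t)^2\le M,\qquad \sum_j\frac{d_j}{(t-d_j)^2}\le M .\tag{7}
$$

*For every $b>Q_-$,*

$$
F(b)-F(Q_+)\ge \frac{M(b-Q_+)^2\max\{|b-Q_+|,\ Q_+-Q_-\}}{6\max\{b,Q_+\}^2}.\tag{8}
$$

*Proof.* Each $\theta_j$ is nonincreasing, so $t^2F''$ is nondecreasing and the set is a half-line. It contains $2M$, because $\theta_j(2M)^2\le M/(M-1)$ and $k\le M-1$. Letting $t\downarrow Q_+$ gives $Q_+>d_j$ and the first two inequalities of (7). The third follows from the identity

$$
tF'+t^2F''=t\Big(M-\sum_j\frac{d_j}{(t-d_j)^2}\Big).
$$

Next, put $U(t)=t^2F'(t)/M=t^2-t+M^{-1}\sum_jt^2/(t-d_j)$. The function $U(t)-t^2$ is convex. If $U$ takes negative values on $(\gamma,\infty)$, it does so on an interval. At the right end of that interval $U=0$ and $U'>0$, so the interval is $(Q_-,Q_+)$. Otherwise $Q_-=Q_+$, and $U,U'\ge0$ at that point.

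In both cases, convexity of $U(t)-(t-Q_+)(t-Q_-)$ shows that this difference is nonpositive on $(Q_-,Q_+)$ and nonnegative on $(Q_+,\infty)$. Therefore

$$
F(b)-F(Q_+)\ge M\int_{Q_+}^b\frac{(t-Q_+)(t-Q_-)}{t^2}\,dt\ge\frac{M(b-Q_+)^2}{\max\{b,Q_+\}^2}\Big(\frac{Q_+-Q_-}2+\frac{b-Q_+}3\Big).
$$

For $b>Q_-$, the last bracket is at least $\frac16\max\{|b-Q_+|,Q_+-Q_-\}$. ∎

### 3.3. The Hessian determinant

Conditioning on stationarity will perturb $D$ by two terms of rank one. The next bound allows for this.

**Lemma 2.** *Let $Y$ be an $(M-1)\times k$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, where $k<M$. Let $D'$ be symmetric with $\|D'\|\le\Lambda$, and suppose that its decreasingly ordered eigenvalues satisfy $d_{j+1}\le d'_j\le d_{j-1}$ for $1<j<k$. Then, with $t=Q_+$,*

$$
\mathbb E|\det(Y^\top Y-D')|\le5M^{5/2}\,t\,(1+\Lambda/t)^2\,e^{F(t)}.
$$

*Proof.* The case $k=0$ is trivial. By rotation invariance, we may take $D'$ diagonal. Put $m=M-1$, $G=\sqrt M\,Y$ and $f(G)=\det(G^\top G-MD')$. We compute $\mathbb Ef(G)^2$ exactly.

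By the Cauchy–Binet formula,

$$
f(G)=\sum_{|I|=|W|}\det(G_{IW})^2\prod_{j\notin W}(-Md'_j),
$$

where $I$ is a set of rows and $W$ a set of columns. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $n$ has second moment $n!$. Expanding $\det(G+X)_{IW}$ in complementary minors therefore gives, for deterministic $X$,

$$
\bar f(X):=\mathbb Ef(G+X)=\sum_{|I|=|W|}\det(X_{IW})^2\,\pi_W,
$$

$$
\pi_W=(m-|W|)!\ [\zeta^{m-|W|}]\ e^{\zeta}\prod_{j\notin W}(\zeta-Md'_j).
$$

Here $[\zeta^n]$ extracts a Taylor coefficient.

Parseval's identity for Hermite polynomials reads $\mathbb Ef(G)^2=\bar f(\partial)\bar f(X)|_{X=0}$. The polynomials $\det(X_{IW})^2$ for different $(I,W)$ share no monomial. For an $n\times n$ matrix, Cayley's identity [17] states that

$$
\det(\partial)(\det X)^q=q(q+1)\cdots(q+n-1)(\det X)^{q-1}.
$$

It gives $\det(\partial)^2(\det X)^2=n!\,(n+1)!$. Hence

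$$
\mathbb Ef(G)^2=\sum_{n=0}^k\binom mn\,n!\,(n+1)!\sum_{|W|=n}\pi_W^2 .\tag{9}
$$

We bound $\pi_W$ by Cauchy's estimate on the circle $\zeta=Mte^{i\varphi}$. Put $c_j=t-d_j'$ for $1<j<k$, and $c_1=c_k=t+\Lambda$. For $j\in\{1,k\}$ we have $|\zeta-Md_j'|\le Mc_j$. For the other indices $0\le d'_j<t$, and

$$
|\zeta-Md_j'|=M\sqrt{c_j^2+2td_j'(1-\cos\varphi)}\le Mc_j\exp\{t(1-\cos\varphi)\,d_j'/c_j^2\}.
$$

Interlacing and (7) give $\sum_{1<j<k}d_j'/c_j^2\le M$. The exponential factors are therefore absorbed by $|e^\zeta|=e^{Mt}e^{-Mt(1-\cos\varphi)}$. For $|W|=n$, we obtain

$$
|\pi_W|\le B\,\frac{(m-n)!}{m!}\prod_{j\in W}\frac t{c_j},\qquad B=m!\,(Mt)^{-m}e^{Mt}M^k\prod_jc_j .
$$

Interlacing, (7) and $\theta_j\ge1$ also give $\sum_j(t/c_j)^2\le M$. Let $e_n$ be the $n$th elementary symmetric polynomial of the numbers $(t/c_j)^2$, padded with zeros to length $m$. Maclaurin's inequality gives $e_n/\binom mn\le(M/m)^n\le e$. Thus (9) yields

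$$
\mathbb Ef(G)^2\le B^2\sum_{n=0}^k(n+1)\frac{e_n}{\binom mn}\le eM^2B^2 .
$$

Finally, $m!/M^m=M!/M^M\le e\sqrt M\,e^{-M}$. Also $c_j\le t-d_{j+1}$ for $1<j<k$, while $t-d_j\ge t/\sqrt M$ for all $j$ by (7). Hence $\prod_jc_j\le M(1+\Lambda/t)^2\prod_j(t-d_j)$. The claim follows from $\det(Y^\top Y-D')=M^{-k}f(G)$ and $e^{3/2}<5$. ∎

### 3.4. Weighted count of stationary points

For $v=A^\top r$ and $s>0$, put

$$
u=\Sigma^{1/2}(x^0-x),\qquad w=\Sigma^{-1/2}v,\qquad z=w-bu,\qquad \Xi=\frac{\{u\cdot z/s+M(\tau-s)\}^2}{2M\sigma^2}.
$$

Let $\mathcal C$ be the set of stationary points with

$$
k<M,\qquad b>\gamma,\qquad s\le2\tau_0,\qquad\|w\|^2\le9NMs^2 .
$$

On $\mathcal C$ we have $s>\gamma\sigma$, $\tau/\sigma\le2R$ and $1/R\le b\le2R$. Let $\bar s$ be the smallest number of the form $\gamma\sigma(1+1/N)^j$, $j\in\mathbb N$, with $\bar s\ge s$. It takes at most $3NR$ values on $\mathcal C$.

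**Proposition 1.** *For every Borel set $\mathcal B\subset\mathbb R^N$,*

$$
\mathbb E\sum_{x\in\mathcal C}e^{F(b)-F(Q_+)+\Xi}\ \mathbf 1\{z/\bar s\in\mathcal B\}\le e^{\ell}\ \mathbb P\{\mathcal N(0,I_N)\in\mathcal B\},\tag{10}
$$

*where $F$ and $Q_+$ are those of the point $x$.*

*Proof.* **Step 1: Kac–Rice identity.** Partition $\Gamma$ into patterns, by specifying for each $i$ whether $x_i=0$ or, if not, on which affine piece of $J'$ it lies. Fix a pattern with $k<M$. It is parametrised by $(x_S,v_{S^c})$, and on it $v_S=c-\kappa Px_S$ for a constant vector $c$. The matrix $H$ is almost surely invertible. The only candidate stationary point in the pattern is therefore $x_S(c)=H^{-1}(A_S^\top y-c)$.

For deterministic $x$, let $p_x(v,b)$ be the joint density of $A^\top(y-Ax)$ and $b$. We claim that for every Borel function $\phi\ge0$ of $(x_S,v_{S^c},b)$ supported in $b>0$,

$$
\mathbb E\,\phi\big|_{x=x(c)}=\int \phi\;p_x(v,b)\;\mathbb E_x\big[|\det H|\ \big|\ v,b\big]\Big|_{v_S=c-\kappa Px_S}\,dx_S\,dv_{S^c}\,db .\tag{11}
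$$

Take first $\phi$ continuous with compact support in $b>0$, and regard $c$ as a free variable. Integrate the left side against a test function of $c$. For fixed data, substitute $c=A_S^\top y-Hx_S$, whose Jacobian is $|\det H|$. Fubini's theorem then gives (11) for almost every $c$.

The left side is continuous in $c$ by dominated convergence. The right side is continuous by the explicit laws in steps 2 and 3. Thus (11) holds for every $c$, and it extends to Borel $\phi$ as an equality of Radon measures.

**Step 2: the density.** Fix $x$ and put $Z=A\Sigma^{-1/2}$, so that $r=Zu+\Delta$ and $w=Z^\top r$. Since $Mb^2\sim\chi^2_M$, Stirling's inequality bounds the density of $b$ by $\sqrt M\,b^{M-1}e^{M(1-b^2)/2}$.

Given $r$, the rows of $Z$ are independent Gaussian vectors with means $r_\mu u/(M\tau^2)$ and covariance $V/M$, where

$$
V=I-\frac{uu^\top}{M\tau^2},\qquad V^{-1}=I+\frac{uu^\top}{M\sigma^2},\qquad\det V=\frac{\sigma^2}{\tau^2}.
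$$

Thus $w\sim\mathcal N(b^2u,s^2V)$ given $r$. Substituting $w-b^2u=z+b(1-b)u$ and $\|u\|^2=M(\tau^2-\sigma^2)$, we find

$$
(w-b^2u)^\top V^{-1}(w-b^2u)=\|z\|^2+2s^2\,\Xi-Ms^2(1-b)^2 .
$$

Write $n_s$ for the density of $\mathcal N(0,s^2I_N)$. Multiplying the two densities gives, under the constraints defining $\mathcal C$,

$$
p_x(v,b)\le\frac{2\sqrt M R^2}{\sqrt{\det\Sigma}}\;e^{-M(b-1-\log b)-\Xi}\;n_s(z).\tag{12}
$$

**Step 3: the conditional Hessian.** Given $r$, the projection of the columns of $Z$ onto $r^\perp$ is centred and independent of $w$. Write $Z_S=ZE$, where the deterministic matrix $E$ has orthonormal columns. Put $w'=E^\top w$ and $V'=E^\top VE$. Given $(r,w)$, the matrix $K$ has the law of

$$
V'^{1/2}(Y^\top Y-D')V'^{1/2},\qquad D'=V'^{-1/2}\Big(D-\frac{w'w'^\top}{Ms^2}\Big)V'^{-1/2},
$$

with $Y$ as in Lemma 2. This law depends on $r$ only through $s$.

The matrix $V'^{-1/2}DV'^{-1/2}$ has the same spectrum as $D^{1/2}V'^{-1}D^{1/2}$, which is $D$ plus a positive semidefinite matrix of rank at most one. The term with $w'$ subtracts another such matrix. Interlacing therefore gives $d_{j+1}\le d_j'\le d_{j-1}$ for $1<j<k$.

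Moreover, $\|D'\|\le(\tau/\sigma)^2(1+9N)\le40NR^2$, $\det V'\le1$ and $1/R\le Q_+\le2M$. Lemma 2 gives

$$
\mathbb E_x\big[|\det H|\ \big|\ v,b\big]\le10\cdot41^2\,M^{7/2}N^2R^6\,e^{F(Q_+)}\det\Sigma_{SS}.\tag{13}
$$

**Step 4: change of variables.** Fix $b>\gamma$ and consider the map

$$
(x,v)\longmapsto z=\Sigma^{-1/2}\{v+b\Sigma(x-x^0)\}.
$$

By (1) and (2), two pairs in $\Gamma$ with $x\ne x'$ satisfy $(x-x')\cdot\{v-v'+b\Sigma(x-x')\}>0$. The map is therefore injective on the whole of $\Gamma$. In particular, different patterns have disjoint images. On one pattern the derivative of $\Sigma^{1/2}z$ is block triangular, so

$$
dz=\frac{\det(b\Sigma_{SS}-\kappa P)}{\sqrt{\det\Sigma}}\,dx_S\,dv_{S^c}=\frac{\det\Sigma_{SS}\prod_j(b-d_j)}{\sqrt{\det\Sigma}}\,dx_S\,dv_{S^c}.\tag{14}
$$

Insert (12)–(14) into (11). The determinants of $\Sigma$ and $\Sigma_{SS}$ cancel. The remaining exponential factors combine to $e^{F(Q_+)-F(b)-\Xi}$, which cancels the weight in (10). Also $n_s\le e\,n_{\bar s}$, because $1\le\bar s/s\le1+1/N$.

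We now sum over patterns, using the disjointness of their images, and over the possible values of $\bar s$. The left side of (10) is at most

$$
20\cdot41^2\,e\,M^4N^2R^8\int_0^{2R}db\ \sum_{\bar s}\int n_{\bar s}(z)\,\mathbf 1\{z/\bar s\in\mathcal B\}\,dz .
$$

Each inner integral equals $\mathbb P\{\mathcal N(0,I_N)\in\mathcal B\}$, and $120\cdot41^2e<10^6$. ∎

*Proof of Theorem 1.* By Gaussian concentration, outside an event of probability $2e^{-M/2}$,

$$
\|y\|\le2\tau_0\sqrt M,\qquad\|Z\|\le2+\sqrt{N/M}\le3\sqrt N .\tag{15}
$$

At a stationary point, (2) gives $\|y\|^2=\|r\|^2+2x\cdot v+\|Ax\|^2\ge\|r\|^2$. Hence, on (15), every stationary point with $k<M$ and $b>\gamma$ belongs to $\mathcal C$.

Apply Markov's inequality to (10) with $\mathcal B=\mathbb R^N$. With probability at least $1-e^{-\omega}$, all points of $\mathcal C$ satisfy $F(b)-F(Q_+)\le\ell+\omega$. If (B) fails, then $b>Q_-\ge\gamma$, and (8) gives (A). The remaining assertions follow from $\gamma\le Q_-\le Q_+$. ∎

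### 3.5. Beyond the AT line

In this subsection we show that (6) can be strict. Let $\Sigma=I$, fix $\sigma$, $\lambda$ and $a>2$, and let $M/N\to\alpha\in(0,\infty)$. Suppose that the empirical law of $x^0$ converges in the Wasserstein distance $W_2$ to the law of a variable $X^0$. Here and below, almost sure statements hold for any coupling of the different sizes.

For $Q>\kappa$, let $\psi_Q(h)$ minimise $\frac Q2(x-h)^2+J(x)$. This odd function vanishes for $|h|\le\lambda/Q$. Its slope is $Q/(Q-\kappa)$ for $\lambda(1+1/Q)<|h|<a\lambda$, and $1$ elsewhere. With $h=X^0+\tau\xi$ and an independent $\xi\sim\mathcal N(0,1)$, consider

$$
\tau^2=\sigma^2+\frac{\mathbb E(\psi_Q(h)-X^0)^2}\alpha,\qquad Q=1-\frac{\mathbb E\psi_Q'(h)}\alpha,\qquad\frac{\mathbb E\psi_Q'(h)^2}\alpha\le1 .\tag{16}
$$

These are the RS equations of [7], with $\tilde Q=Q$ and $\tilde\chi=Q^2\tau^2$, together with the AT condition including its boundary. The restriction $Q>\kappa$ is the strict form of the RS existence condition of [7].

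**Theorem 2.** *In this setting, fix $\eta>0$. Let $\mathcal S_N$ be the set of stationary points with $k<M$ and $Q_+\ge\kappa+\eta$. The following hold almost surely.*

*(i) If points of $\mathcal S_N$ satisfy $\epsilon_y/(Q_+^2\epsilon_{\rm g})\to1$ along a subsequence, then $(\tau,Q_+)$ is bounded along it, and all its limit points solve (16).*

*(ii) If (16) has no solution with $Q>\kappa$, then*

$$
\limsup_{N\to\infty}\ \max_{x\in\mathcal S_N}\frac{\epsilon_y}{Q_+^2\,\epsilon_{\rm g}}<1 ,
$$

*where the maximum over an empty set is zero.*

*Proof.* Let $\mathcal B_j$ be the set of $g\in\mathbb R^N$ for which the empirical law of $(x_i^0,g_i)$ is at $W_2$ distance more than $1/j$ from the law of $(X^0,\xi)$. This distance is $N^{-1/2}$-Lipschitz in $g$, and its Gaussian mean tends to zero. So $\mathcal B_j$ has Gaussian measure at most $e^{-c_jN}$ for large $N$, with $c_j>0$.

We have $\ell=O(\log N)$. By Markov's inequality and the Borel–Cantelli lemma, the following hold almost surely, for each $j$ and all large $N$:

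- the bounds (15);
- the sum in (10) with $\mathcal B=\mathbb R^N$ is at most $N^2e^\ell$;
- the sum in (10) with $\mathcal B=\mathcal B_j$ is at most $e^{-c_jN/2}$.

Take points as in (i). Since $b/Q_+\to1$, they eventually lie in $\mathcal C$, so $\tau$, $b$ and $Q_+$ are bounded. Pass to a subsequence on which $\tau$ converges and $b,Q_+\to Q>\kappa$. By (4), $F(b)-F(Q_+)=o(N)$. The bounds on the sums then force $\Xi=o(N)$ and, for each $j$, eventually $z/\bar s\notin\mathcal B_j$. Hence, with $g=z/s$, the empirical law of $(x^0_i,g_i)$ converges in $W_2$ to that of $(X^0,\xi)$.

The definition of $z$ reads $x+v/b=x^0+\tau g$. Stationarity and $b>\kappa$ give $x_i=\psi_b(x_i^0+\tau g_i)$. The definition of $\tau$ now yields the first equation of (16).

By Stein's lemma, $u\cdot g/M\to-\tau\,\mathbb E\psi_Q'(h)/\alpha$. Since $\Xi=o(N)$, we also have $u\cdot g/M+\tau(1-b)\to0$. This is the second equation.

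The law of $h$ has no atoms, so the fractions of coordinates on the pieces of $\psi_b$ converge. The inequality $\sum_j\theta_j(Q_+)^2\le M$ therefore becomes the last condition in (16). This proves (i).

By Theorem 1 with $\omega=2\log N$, the upper limit in (ii) is at most one. By (i) it cannot equal one. ∎

The restriction on $Q_+$ follows from a bound on the support. Indeed, (4) and (7) give

$$
0\le \frac{Q_+F'(Q_+)}M\le Q_+-1+\frac kM+(Q_+-\kappa),
$$

so that $Q_+-\kappa\ge\frac12(1-\kappa-k/M)$.

**Example.** Fix $\alpha>1$, $\sigma$ and $X^0$. Take $\lambda$ small, and choose $a$ so that $\kappa=1-1/\alpha-\lambda^2$. Since $k\le N$, for large $N$ every stationary point lies in $\mathcal S_N$ with $\eta=\lambda^2/3$. We show that (16) has no solution. The constants below do not depend on $\lambda$.

Suppose that $(\tau,Q)$ is a solution. We have $|\psi_Q(h)-h|\le(\lambda/\kappa)\mathbf 1\{|h|\le a\lambda\}$. The first equation gives $\sigma^2\le\tau^2\le\sigma^2+(\tau+\lambda/\kappa)^2/\alpha$, so $\tau$ is bounded. Stein's lemma gives

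$$
\mathbb E\psi_Q'(h)-1=\frac{\mathbb E[\xi(\psi_Q(h)-h)]}\tau=O(\lambda^2).
$$

The second equation then gives $Q-\kappa=O(\lambda^2)$.

On the other hand, the density of $h$ is bounded below near zero, and $\psi_Q'=Q/(Q-\kappa)$ on an interval of length $\lambda(Q-\kappa)/(Q\kappa)$. Thus $\mathbb E\psi_Q'(h)^2\ge c\lambda/(Q-\kappa)\ge c'/\lambda$. This exceeds $\alpha$ for small $\lambda$, a contradiction.

For these parameters, the macroscopic form strictly underestimates the generalisation error at every local minimum, including the global one.

## 4. Consequences for the approximate CV formula

In this section we return to general $\Sigma$ and to the formula (3) itself. Let $M/N\to\alpha\in(0,\infty)$, with $\sigma$ and $\gamma$ fixed and $\tau_0$ bounded. Subject to (1), the quantities $\Sigma$, $x^0$, $\lambda$ and $a$ may vary with $N$.

Formula (3) diverges when some $h_\mu$ approaches one, so a condition on soft modes of the Hessian is needed. Fix $p\in(1,2]$, $L<\infty$ and $\eta>0$. We call a stationary point *regular* if $H\succ0$ and

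$$
\operatorname{tr}K^{-p}\le LM,\qquad\hat Q:=1-\frac1M\sum_\mu h_\mu\ge\gamma+\eta .\tag{17}
$$

The second condition is the empirical version of the RS existence condition. The first does not require a spectral gap. For $p<3/2$, it allows eigenvalues of order $(j/M)^{2/3}$, as at a marginally stable minimum.

**Theorem 3.** *In this setting, the following hold almost surely.*

*(i) $\hat Q-Q_+\to0$ uniformly over all regular stationary points.*

*(ii) Let $\hat x$ be a stationary point selected by a measurable rule that depends only on $(A^\top A,A^\top y)$ and on independent random numbers. Along the sizes for which $\hat x$ is regular,*

$$
\epsilon_{\rm CV}=(1+o(1))\,\frac{\epsilon_y}{Q_+^2}\le(1+o(1))\,\epsilon_{\rm g}.
$$

*At each such size, either $\epsilon_{\rm CV}=(1+o(1))\,\epsilon_{\rm g}$ or $\epsilon_{\rm CV}\le(1+o(1))(Q_-/Q_+)^2\epsilon_{\rm g}$.*

The rules in (ii) are those that see the data only through the cost function. They include global minimisation, coordinate descent from a random start, and the $\lambda$ annealing of [7].

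### 4.1. Derivation

*Proof of (i).* A regular point has $k<M$, because $\sum_\mu h_\mu=k+\operatorname{tr}DK^{-1}\ge k$. For each deterministic pair $T\subset S$ with $k<M$, define

$$
q(\zeta)=1-\frac1M\operatorname{tr}Z_S(K+\zeta)^{-1}Z_S^\top .
$$

For $\zeta\in[2,3]$ we have $\zeta-D\succeq I$, and the Woodbury identity gives

$$
q(\zeta)=\frac1M\operatorname{tr}\big(I+Z_S(\zeta-D)^{-1}Z_S^\top\big)^{-1}.
$$

This is a $2M^{-1/2}$-Lipschitz function of $Z_S$ in the Frobenius norm, and the entries of $Z_S$ are i.i.d. $\mathcal N(0,1/M)$. Hence $\mathbb P(|q-\mathbb Eq|>\varepsilon)\le2e^{-\varepsilon^2M^2/8}$. There are at most $3^N$ pairs $(S,T)$. Almost surely, therefore, $q(\zeta)-\mathbb Eq(\zeta)\to0$ uniformly over the pairs, for each rational $\zeta\in[2,3]$.

On this event, take any sequence of regular points. Pass to a subsequence on which $\hat Q\to q_0\ge\gamma+\eta$ and $M^{-1}\sum_j\delta_{d_j}$ converges weakly to a finite measure $\nu$ on $[0,\gamma]$. It suffices to show that $Q_+\to q_0$.

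We use the Marchenko–Pastur theorem [18] in the following form. Let $X$ be $M\times k$ with i.i.d. $\mathcal N(0,1/M)$ entries and $k\le M$. Let $t_j\in[0,1]$ be deterministic, with $M^{-1}\sum_j\delta_{t_j}\to\tilde\nu$. Then $M^{-1}\mathbb E\operatorname{tr}(I+X\operatorname{diag}(t_j)X^\top)^{-1}$ converges to the positive solution of $1/q=1+\int t(1+tq)^{-1}d\tilde\nu(t)$.

Taking $t_j=1/(\zeta-d_j)$, we see that $q(\zeta)\to q_\infty(\zeta)$ for rational $\zeta\in[2,3]$, where

$$
\frac1{q_\infty(\zeta)}=1+\int\frac{d\nu(d)}{q_\infty(\zeta)+\zeta-d}.\tag{18}
$$

We continue (18) to $\zeta=0$. Let $\beta_j>0$ and $e_j$ be the eigenvalues and unit eigenvectors of $K$. Then

$$
1-q(\zeta)=\frac1M\sum_j\frac{\|Z_Se_j\|^2}{\beta_j+\zeta},\qquad\|Z_Se_j\|^2\le\beta_j+1 .
$$

Thus $q$ is holomorphic on $\operatorname{Re}\zeta>0$, with $|1-q|\le1$. It is nondecreasing on $[0,\infty)$, and $q(0)=\hat Q$. Moreover, by (17),

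$$
0\le q(\zeta)-\hat Q\le\frac1M\sum_j\Big(1+\frac1{\beta_j}\Big)\Big(\frac\zeta{\beta_j}\Big)^{p-1}\le(1+2L)\,\zeta^{p-1}\qquad(\zeta>0).
$$

By Vitali's theorem, $q$ converges to a holomorphic function $q_\infty$ on $\operatorname{Re}\zeta>0$, and $q_\infty(\zeta)\downarrow q_0$ as $\zeta\downarrow0$. Since $q_0>\gamma$, both sides of (18) are analytic on $(0,\infty)$, so (18) holds there. Differentiating it gives

$$
\int\frac{q_\infty^2\,d\nu(d)}{(q_\infty+\zeta-d)^2}=\frac{q_\infty'}{1+q_\infty'}<1 .\tag{19}
$$

On $(\gamma,\infty)$, the function $F/M$ and its first two derivatives converge to $f$, $f'$ and $f''$, where $f$ is obtained by replacing the sum over $j$ by an integral against $\nu$. Letting $\zeta\downarrow0$ in (18) and (19), and comparing with (4), we get $f'(q_0)=0$ and $f''(q_0)\ge0$.

The function $t^2f''(t)$ is strictly increasing unless $\nu$ is carried by $\{0\}$, in which case it equals $q_0>0$. Thus $f'(t)>0$ and $f''(t)>0$ for $t>q_0$. For $t$ slightly below $q_0$, at least one of the two is negative. The first set in (5) is a half-line, so $Q_+\to q_0$. ∎

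*Proof of (ii).* At a regular point, the matrix $\mathcal H=Z_SK^{-1}Z_S^\top$ is positive semidefinite, has trace at most $M$, and satisfies

$$
\|\mathcal H\|\le1+\|K^{-1/2}DK^{-1/2}\|\le1+(LM)^{1/p}.
$$

Let $O$ be an independent Haar orthogonal matrix of size $M$. The data $(OA,Oy)$ have the same law as $(A,y)$. This replacement leaves $\hat x$, $K$ and $\hat Q$ unchanged, and turns $\mathcal H$ into $O\mathcal HO^\top$. Each $h_\mu$ thus becomes $o^\top\mathcal Ho$, with $o$ uniform on the unit sphere and independent of $\mathcal H$.

Write $o$ as a normalised Gaussian vector, and apply the Hanson–Wright inequality to the numerator and the denominator. For $\varepsilon\in(0,1)$, we obtain

$$
\mathbb P\Big(\hat x\text{ is regular},\ \max_\mu|1-h_\mu-\hat Q|>\varepsilon\Big)\le4M\exp\big(-c\,\varepsilon^2M^{1-1/p}\big),
$$

with $c=c(L,p)>0$. These probabilities are summable. Since $\hat Q>\gamma$, formula (3) gives $\epsilon_{\rm CV}=(1+o(1))\epsilon_y/\hat Q^2$. Part (i) and Theorem 1 with $\omega=2\log N$ complete the proof. ∎

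### 4.2. A test for accuracy along the annealing path

In [7], the reliable part of an annealing path is found by looking for irregular values of (3). Theorem 1 provides a test with a guarantee. Alternative (B) requires $\tau\ge s/Q_-$, so a rough upper bound on $\tau$ can exclude it. The previous point of the path supplies such a bound.

**Corollary.** *Fix a deterministic list of $n$ parameter pairs $(\lambda,a)$ satisfying (1), and suppose that $\delta<1$ in Theorem 1. With probability at least $1-(n+1)e^{-\omega}-2e^{-M/2}$, the following holds for every $n'\le n$.*

*For $1\le l\le n'$, let $x^{(l)}$ be any stationary point with $k<M$ for the $l$th pair, and put $\hat\tau_l=s^{(l)}/Q_+^{(l)}$. Put $x^{(0)}=0$ and $\hat\tau_0=\|y\|/\sqrt M$. If*

$$
\frac{\hat\tau_{l-1}}{1-\delta}+\frac{\|\Sigma^{1/2}(x^{(l)}-x^{(l-1)})\|}{\sqrt M}<\frac{s^{(l)}}{Q_-^{(l)}}\qquad(l=1,\dots,n'),\tag{20}
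$$

*then all of $x^{(1)},\dots,x^{(n')}$ satisfy (A).*

*Proof.* Apply Theorem 1 to each pair, noting that the event (15) is common to all of them. The Chernoff bound for $\chi^2_M$ gives $\tau_0\le\hat\tau_0/(1-\delta)$, except with probability $e^{-M\delta^2}\le e^{-\omega}$.

Suppose that $\tau(x^{(l-1)})\le\hat\tau_{l-1}/(1-\delta)$. By the triangle inequality, $\tau(x^{(l)})$ is at most the left side of (20). This excludes (B), so (A) holds. In turn, (A) gives $\tau(x^{(l)})\le\hat\tau_l/(1-\delta)$, which closes the induction. ∎

The test uses only the computed path, $\Sigma$, and a bound $R$ that enters logarithmically. It needs no prior on the signal and no replica computation.

## 5. Conclusion

We studied the direction of the error of approximate CV for SCAD with Gaussian data. At all stationary points with $k<M$, the macroscopic form is a lower bound on the generalisation error, up to a finite-size correction. Asymptotically, the same holds for the original formula at regular solutions computed from the cost function. Within this scope, a large value of the formula is reliable evidence against a solution, even when replica symmetry is broken. A small value needs further support, such as the test (20).

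Several points remain open. We have not proved that a given algorithm returns regular solutions, and we make no claim about (3) when (17) fails. We have not proved that the annealing path passes (20) all the way to the AT line. The finite-size constants are conservative. Finally, the comparison is with the generalisation error of the solution itself, and literal leave-one-out CV was not analysed.

We close with MCP. Apart from the example in section 3.5, the proofs use only (2) and the fact that, away from the origin, $J'$ is continuous and piecewise affine with slopes $0$ and $-\kappa$. Theorems 1–3 and the corollary therefore hold for MCP, with $\kappa=1/a$, $T=\{i:0<|x_i|\le a\lambda\}$ and the corresponding scalar estimator $\psi_Q$. For $\Sigma=I$, the condition $a>2$ becomes $a>1$.
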